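\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}{{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\title{Strong binding is the best case for the antithetic integral control of linear cascades with slope-restricted actuators -- exact global stability limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The antithetic integral controller is often tuned in the limit of an infinite coupling parameter $\eta$, and this limit has been claimed to be the worst case for stability. We show that the claim is false, and that it is reversed for linear cascades driven through an uncertain increasing actuator of slope at most $k$. For cascades of any length, every $\eta$ and every reference $\mu$, we give an explicit threshold $\bar k(\eta\mu)$. If $k<\bar k(\eta\mu)$, the loop is globally stable for all such actuators that can attain the reference. Otherwise, it is not even locally exponentially stable for one of them. The threshold increases strictly from $1/(g\tau)$, where $g$ is the DC-gain and $\tau$ the mean delay, to the gain limit of standard integral control. For arbitrary stable positive linear systems, and for a class of cascades with nonlinear kinetics, global stability for all these actuators and all $\eta$ is equivalent to $gk\tau\le1$. For actuators whose slope is bounded on a logarithmic input scale, such as Hill functions with an unknown threshold, we give exact global conditions for passive positive linear systems and for the same nonlinear cascades. Finally, for a linear actuator, the original local claim fails for a strictly passive network with two species, but holds for stable positive systems without zeros.
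\end{abstract}

\section{Introduction}

The antithetic integral controller \cite{BGK} obtains integral action from two molecular species which annihilate each other at a rate $\eta$. It has been built in living cells \cite{Aoki}. Design rules for it are often derived in the strong binding regime $\eta\to\infty$, where it locally behaves as a standard integrator \cite{Olsman}. An actual circuit has a finite $\eta$, acts through a nonlinear promoter and starts far from equilibrium. One would therefore like to know what such rules guarantee.

Briat \cite{Briat} proposed an answer at the local level. If the standard integrator stabilizes a positive system for gains below $\bar k_\infty$, then the antithetic controller should do so for every $\eta$ \cite[Theorem 13]{Briat}. That paper also states a dual result in which the gain is free, a result for strictly passive systems in which all parameters are free, and a nonlinear version \cite[Theorems 14, 16 and 28]{Briat}. It closes by asking whether the same conditions give global stability.

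Several global results are available. The loop with a two-stage linear cascade is 2-cooperative and has a Poincar\'e--Bendixson property \cite{MS}. Solutions are bounded for every stable positive linear system \cite{Wafi}, and first-order linear systems are globally stabilized \cite{Jongeneel}. These results assume a linear actuator. Hill actuators are considered in \cite{OF}, through numerical certificates which hold on bounded regions.

We determine here the exact effect of $\eta$. Our main result, Theorem \ref{th:main}, concerns a linear cascade with transfer function $G$ and the increasing actuators of slope at most $k$ that can attain the reference $\mu$. Local exponential stability for all of them is equivalent to global stability for all of them, and holds exactly when
\[
k<\bar k(\eta\mu)=\max_{0<\kappa<2\sqrt{\eta\mu}}\frac{1-\kappa^2/(4\eta\mu)}{J(\kappa)},\qquad
J(\kappa)=\max_{\omega>0}\frac{\Re[(j\omega-\kappa)G(j\omega)]}{\omega^2}.
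\]
This is a statement of the type of the Kalman conjecture, for a loop which contains both an uncertain static nonlinearity and a bimolecular reaction. The threshold increases strictly to $\bar k_\infty$, so that strong binding is the most favourable regime.

We also obtain necessary and sufficient global conditions for the parameter-free problems of \cite{Briat}, posed over classes of nonlinear actuators. The coupling parameter is free in Corollary \ref{cor:eta}, both the coupling parameter and the actuation gain are free in Theorem \ref{th:passive}, and Theorem \ref{th:NL} frees either one for cascades with nonlinear kinetics. For a linear actuator, a single example disproves the four statements quoted above. We prove that the first two are valid for systems without zeros, and we characterize the networks with a terminal output species for which the first holds for all rate constants.

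The proofs connect the two approaches to positive integration in \cite{Briat}: in logarithmic coordinates, the antithetic integrator is a regularized integrator with one nonlinear lag. This lag turns out to be compatible with a first-order multiplier of the O'Shea--Zames--Falb type \cite{OShea,ZF}, and a minimax argument shows that nothing is lost for cascades. Absolute stability of standard integral control is studied in \cite{FLR}. The use of the shape of the Nyquist plot to prove the Kalman conjecture for a static nonlinearity appears in \cite{TVZ}.\\

\noindent\textbf{Outline.} Section \ref{sec:int} presents the change of coordinates. Linear systems are considered in Section \ref{sec:lin} with a linear actuator and in Section \ref{sec:glob} with a nonlinear one. Section \ref{sec:NL} treats nonlinear cascades, and Section \ref{sec:disc} discusses what remains open.

\section{Antithetic integration as regularized integration}\label{sec:int}

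We consider the controller
\begin{equation}\label{eq:K}
\dot z_1=\mu-\eta z_1z_2,\qquad \dot z_2=y-\eta z_1z_2,\qquad u=\sigma(z_1),
\end{equation}
where $\mu,\eta>0$, $y$ is the measured output and $u$ is the control input. In \cite{Briat}, $\sigma(z)=kz$ and our $\eta$ is written $k\eta$.

\begin{define}
An actuator is a $C^1$ function $\sigma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\sigma'>0$ on $(0,\infty)$. It is admissible, for a given system and reference, if the closed-loop system has a nonnegative equilibrium point. We denote by $\mathcal S_k$ the admissible actuators with $\sigma'(z)\le k$ for all $z$, and by $\mathcal L_\ell$ those with $z\sigma'(z)\le\ell$ for all $z$.
\end{define}

The bound defining $\mathcal L_\ell$ is unchanged when $\sigma(z)$ is replaced by $\sigma(kz)$, so it leaves the actuation gain free. The Hill function $\sigma_0+Vz^m/(K^m+z^m)$ satisfies it with $\ell=mV/4$ for every threshold $K$.

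For all the systems below, the equilibrium point $(x^*,z_1^*,z_2^*)$ is unique and $z_1^*>0$. We call the loop \emph{locally stable} if the Jacobian matrix at this point is Hurwitz. We call it \emph{globally stable} if, in addition, every solution with a nonnegative initial condition converges to this point. Since $\dot z_1\le\mu$, these solutions exist for all $t\ge0$. They satisfy $z_1(t)>0$ for $t>0$, so we may assume that $z_1(0)>0$.

\begin{proposition}\label{prop:coord}
In the coordinates $w=z_1-z_2$ and $\lambda=\eta^{-1}\log z_1$, the controller \eqref{eq:K} reads
\begin{equation}\label{eq:K2}
\dot w=\mu-y,\qquad \dot\lambda=w-\psi(\lambda),\qquad u=\varphi(\lambda),
\end{equation}
where
\[
\psi'(\lambda)=\gamma(z_1):=\eta z_1+\frac{\mu}{z_1},\qquad \varphi'(\lambda)=\beta(z_1):=\eta z_1\sigma'(z_1).
\]
\end{proposition}
\begin{proof}
We have $\dot\lambda=\mu/(\eta z_1)-z_2$. Take $\psi=z_1-\mu/(\eta z_1)$ and $\varphi=\sigma(z_1)$, and use $dz_1/d\lambda=\eta z_1$.
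\end{proof}

\section{Linear positive systems with a linear actuator}\label{sec:lin}

Section \ref{sec:sys} fixes the notation. The counterexample is given in Section \ref{sec:cex}, and Section \ref{sec:zero} shows that it is caused by a zero of the system.

\subsection{Linear positive systems}\label{sec:sys}

Consider the single-input single-output system
\begin{equation}\label{eq:P}
\dot x=Ax+Bu+Ed,\qquad y=Cx,
\end{equation}
with a constant disturbance $d$ and transfer function $G(s)=C(sI-A)^{-1}B$. The following assumption is in force throughout Sections \ref{sec:lin} and \ref{sec:glob}.

\begin{assumption}\label{hyp}
The matrix $A$ is Metzler and Hurwitz, $B,C,E,d$ are nonnegative, $g:=G(0)>0$ and $u^*:=(\mu+CA^{-1}Ed)/g>0$.
\end{assumption}

The impulse response $h$ is nonnegative, and its mean delay is $\tau:=g^{-1}\int_0^\infty th(t)dt$. Write $G(j\omega)=R(\omega)-jQ(\omega)$. For $\omega>0$,
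\begin{equation}\label{eq:pos}
|G(j\omega)|\le g,\qquad \frac{Q(\omega)}{\omega}=\int_0^\infty h(t)\frac{\sin\omega t}{\omega}dt<g\tau=\lim_{\omega\to0}\frac{Q(\omega)}{\omega}.
\end{equation}
The system is a \emph{cascade} if $G(s)=g/\prod_{i=1}^n(1+\tau_is)$ with $\tau_i>0$. In that case $\tau=\sum_i\tau_i$.

The standard integrator $k/s$ stabilizes \eqref{eq:P} for small $k>0$. We denote by $\bar k_\infty\in(0,\infty]$ the first gain at which it ceases to do so. It is the least value of $\omega/Q(\omega)$ over the frequencies $\omega>0$ with $R(\omega)=0<Q(\omega)$.

By Proposition \ref{prop:coord}, the linearization of the loop \eqref{eq:K}, \eqref{eq:P} has the characteristic polynomial
\begin{equation}\label{eq:char}
\det(sI-A)\left[s(s+\gamma)+\beta G(s)\right],
\end{equation}
where $\beta$ and $\gamma$ are evaluated at $z_1^*$. Zero is not a root, and $j\omega$ with $\omega>0$ is a root exactly when
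\begin{equation}\label{eq:cross}
\beta R(\omega)=\omega^2,\qquad \beta Q(\omega)=\gamma\omega .
\end{equation}
For fixed $\gamma$ and small $\beta>0$, the polynomial is Hurwitz, since its root near zero is $-\beta g/\gamma+o(\beta)$. To prove local stability, it is therefore enough to exclude \eqref{eq:cross} for $\beta$ and for all smaller positive values.

\subsection{A counterexample}\label{sec:cex}

\begin{example}\label{ex:cex}
Let $\dot x_1=-x_1+u$, $\dot x_2=x_1-x_2$ and $y=0.51x_1+0.49x_2$. The transfer function
\[
G_0(s)=\frac{1+0.51s}{(1+s)^2}\quad\text{has}\quad R(\omega)=\frac{1+0.02\omega^2}{(1+\omega^2)^2},
\]
so it is strictly positive real and $\bar k_\infty=\infty$. Take $\mu=1$, $\sigma(z)=100z$ and $\eta=10^4$. Then $\gamma=200$, $\beta=10^4$, and \eqref{eq:char} is
\[
s^4+202s^3+401s^2+5300s+10^4 .
\]
Its third Hurwitz determinant is $(202\cdot401-5300)\cdot5300-202^2\cdot10^4=-6\,819\,400$. Two roots thus have positive real part.
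\end{example}

This contradicts Theorems 13, 14, 16 and 28 of \cite{Briat}. The root locus argument behind the first of them determines the end points and the asymptote of the branches, but a branch can enter the right half-plane in between.

\subsection{Systems without zeros}\label{sec:zero}

The next result recovers Theorems 13 and 14 of \cite{Briat} for systems without zeros, with $\bar k_\infty$ as defined above. It uses a convexity property similar to that of \cite{HB}.

\begin{theorem}\label{th:zero}
Assume that $G=g/D$ for a polynomial $D$, and let $\sigma(z)=kz$. The loop is locally stable if $\min\{gk,\eta z_1^*\}\le g\bar k_\infty$. In particular, it is locally stable for all $\eta$ if $k\le\bar k_\infty$.
\end{theorem}
\begin{proof}
Write $D(j\omega)=X(\omega^2)+jZ(\omega^2)/\omega$ with real polynomials $X,Z$, and let $P=X+jZ$. By the Hermite--Biehler theorem, the zeros of $X$ and $Z$ are real and interlace. Since $P(0)=1$ and $Z'(0)>0$, all the zeros of $P$ lie in the open upper half-plane. So do those of $P'$, by the Gauss--Lucas theorem. Hence the curve $P(\xi)$, $\xi\ge0$, has increasing argument and nonnegative curvature.

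Consider an arc of this curve across the first quadrant, from a point $X_0>0$ to a point $jZ_1$. An unbounded such arc occurs only if $\deg D\equiv1\bmod4$. Its argument then tends to $\pi/2$, and we set $Z_1=\infty$. As a function of the argument $\vartheta\in(0,\pi/2)$, the quantity $\varrho=1/|P|$ satisfies $\varrho''+\varrho\ge0$. Thus $\varrho\le\cos\vartheta/X_0+\sin\vartheta/Z_1$, that is, $X/X_0+Z/Z_1\ge1$ on the arc. Now $X_0\ge1$ by \eqref{eq:pos}, and $Z_1\ge g\bar k_\infty$ by the definition of $\bar k_\infty$. Therefore,
\begin{equation}\label{eq:chord}
X+Z/(g\bar k_\infty)\ge1\quad\text{whenever }X>0\text{ and }Z>0.
\end{equation}

Let $a\le b$ be the two numbers $gk$ and $\eta z_1^*$. Then $g\beta=ab$, and $\gamma\ge a+b$ because $gkz_1^*\le\mu$. If \eqref{eq:cross} holds with some $\beta'\in(0,\beta]$, then $X=g\beta'/(\omega^2+\gamma^2)$ and $Z=\gamma X$. This gives
\[
X+\frac Za<\frac{b(a+\gamma)}{\gamma^2}\le\frac{\gamma^2-a^2}{\gamma^2}<1,
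\]
which contradicts \eqref{eq:chord}.
\end{proof}

There is a structural converse. Consider a directed graph on $n\ge2$ species in which every vertex lies on a walk from $1$ to $n$ and no edge leaves $n$. Let $B=e_1$, $C=e_n^T$ and $d=0$. A Metzler and Hurwitz matrix $A$ is \emph{compatible} with the graph if, for $i\ne l$, $A_{li}>0$ exactly when $i\to l$ is an edge.

\begin{corollary}\label{cor:graph}
For such a graph, the following statements are equivalent:
\begin{enumerate}[label=(\alph*)]
\item For every compatible $A$, the loop with $\sigma(z)=kz$ is locally stable for all $0<k<\bar k_\infty$ and all $\eta,\mu>0$.
\item A shortest path from $1$ to $n$ visits every vertex.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (b), the system has relative degree $n$, and Theorem \ref{th:zero} applies.

Suppose that (b) fails. Then some detour leaves a shortest path at a vertex $p\ne n$, runs through one or more distinct vertices outside it, and rejoins it at a vertex $q$. For a diagonal $T\ge0$ and a matrix $W\ge0$ of spectral radius less than one, let $G(s)=e_n^T(I+sT-W)^{-1}e_1$. Choose $W$ as follows: the two edges leaving $p$ along the path and along the detour have weights $0.51$ and $0.49$, the other edges of the path and of the detour have weight $1$, and all remaining entries are zero. Let $T$ vanish except for $T_{nn}=1$ and for the entry $t$ at one inner vertex of the detour.

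If $q$ comes after $p$, take $t=1$. Otherwise, take $t=0.51$. We obtain, respectively,
\[
G=\frac1{1+s}\left(0.51+\frac{0.49}{1+s}\right)\qquad\text{or}\qquad G=\frac1{1+s}\cdot\frac{0.51}{1-0.49/(1+0.51s)},
\]
and both are equal to $G_0$.

Now replace the zero diagonal entries of $T$ and the zero edge weights by a small $\varepsilon>0$. Then $A=(W-I)T^{-1}$ is compatible and has transfer function $G$. As $\varepsilon\to0$, $G$ tends to $G_0$ uniformly on compact subsets of the closed right half-plane. The unstable roots of Example \ref{ex:cex} therefore persist. Moreover, $R>0$ on $[0,101g]$ for small $\varepsilon$, so that $\bar k_\infty\ge101$ by \eqref{eq:pos}. Hence (a) fails.
\end{proof}

\section{Linear positive systems with a nonlinear actuator}\label{sec:glob}

We first state the problem and prove a sufficient condition for global stability. We then show that this condition is exact in several settings.

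\subsection{The control problem}

\begin{problem}
Given the system \eqref{eq:P}, find the parameters for which the loop is globally stable for every actuator in $\mathcal S_k$, or for every actuator in $\mathcal L_\ell$.
\end{problem}

The necessary conditions rely on the following observation.

\begin{lemma}\label{lem:real}
Let $\bar z>0$ and $0<m\le k$. Some $\sigma\in\mathcal S_k$ has $z_1^*=\bar z$ and $\sigma'(\bar z)=m$. The same holds in $\mathcal L_\ell$ when $0<m\le\ell/\bar z$.
\end{lemma}
\begin{proof}
Take $\sigma(\bar z)=u^*$ and $\sigma'(z)=me^{-M|z-\bar z|}$, with $M\ge\max\{m/u^*,1/\bar z\}$.
\end{proof}

\subsection{A global stability criterion}

For $\kappa>0$, define
\[
J_\kappa(\omega):=\frac{Q(\omega)}{\omega}-\kappa\frac{R(\omega)}{\omega^2},\qquad J(\kappa):=\sup_{\omega>0}J_\kappa(\omega).
\]
The supremum is positive, finite and attained. Indeed, $J_\kappa$ tends to $-\infty$ at zero and to $0$ at infinity. Moreover, $G(s)/(s+\kappa)$ is stable with relative degree at least two, so its real part on the imaginary axis has integral zero. This real part is $(\kappa R-\omega Q)/(\kappa^2+\omega^2)$. It is positive at zero, and hence negative somewhere.

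\begin{theorem}[Global criterion]\label{th:crit}
Let $\sigma$ be admissible. Assume that there exist $\kappa>0$ and $c>J(\kappa)$ such that
\begin{equation}\label{eq:line}
\gamma(z)\ge\kappa+c\beta(z)\quad\text{for all }z>0.
\end{equation}
Then the loop \eqref{eq:K}, \eqref{eq:P} is globally stable.
\end{theorem}
\begin{proof}
If \eqref{eq:cross} held with some $\beta'\in(0,\beta]$, we would have $J_\kappa(\omega)=(\gamma-\kappa)/\beta'\ge c$. This is excluded, so the loop is locally stable.

\textbf{A dissipation inequality for the controller.} Measure $x,y,u,w,\lambda$ from their equilibrium values, so that $\dot w=-y$ and $\psi(0)=\varphi(0)=0$. After decreasing $c$ slightly, we may assume that \eqref{eq:line} is strict. The function
\[
\chi(\lambda):=\psi(\lambda)-\kappa\lambda-c\varphi(\lambda)
\]
then has a positive derivative. Along a solution, define $\nu$ by
\[
\dot\nu=-\kappa\nu+\chi(\lambda),\qquad \nu(0)=0.
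\]
The number $\kappa\nu(t)$ is an average of $\chi(0)$ and of past values of $\chi(\lambda)$. Hence $\kappa\nu=\chi(\zeta)$ for a unique $C^1$ function $\zeta$, with $\zeta(0)=0$. Since $\dot\nu=\chi(\lambda)-\chi(\zeta)$ has the sign of $\varphi(\lambda)-\varphi(\zeta)$, we get
\[
\int_0^Tu\dot\nu\,dt\ge\int_0^T\varphi(\zeta)\dot\nu\,dt=\frac1\kappa\int_0^{\zeta(T)}\varphi(r)\chi'(r)dr\ge0.
\]
Let $m:=\lambda+\nu$ and $\Phi(\lambda):=\int_0^\lambda\varphi(r)dr$. Then
\begin{equation}\label{eq:diss}
\int_0^Tu\dot m\,dt\ge\Phi(\lambda(T))-\Phi(\lambda(0)).
\end{equation}

\textbf{The signal $\dot m$ depends linearly on $u$.} By \eqref{eq:K2} and the definition of $\chi$, we have $\dot m=w-\kappa m-cu$. With $v:=w-\kappa m$, this becomes
\[
\dot m=v-cu,\qquad \dot v=-\kappa v-y+\kappa cu .
\]
Thus $\dot m=-\Pi u+f$, where $f$ is an exponentially decaying response to the initial conditions and $\Pi$ is the stable causal system
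\[
\Pi(s)=\frac{G(s)+cs}{s+\kappa},\qquad \Re\,\Pi(j\omega)=\frac{\omega^2(c-J_\kappa(\omega))}{\kappa^2+\omega^2}.
\]
This real part is positive, with limits $g/\kappa$ at zero and $c$ at infinity. It is therefore bounded below by some $\delta>0$. Parseval's identity, applied to the truncated input, gives $\int_0^Tu\,\Pi u\,dt\ge\delta\int_0^Tu^2dt$. Combining this with \eqref{eq:diss} and Young's inequality yields, for all $T$,
\[
\Phi(\lambda(T))+\frac\delta2\int_0^Tu^2dt\le\Phi(\lambda(0))+\frac1{2\delta}\int_0^\infty f^2dt .
\]

\textbf{Convergence.} As $\varphi$ is strictly increasing and vanishes at zero, $\Phi$ is nonnegative and radially unbounded. Hence $z_1$ stays in a compact subset of $(0,\infty)$, and the deviation $u$ is square integrable. Since $A$ is Hurwitz, $x$ converges to its equilibrium value. The second equation of \eqref{eq:K} shows that $z_2$ is bounded, and so $\dot u$ is bounded. Barbalat's lemma gives $u\to0$, that is, $z_1\to z_1^*$. The same equation then gives $z_2\to z_2^*$.
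\end{proof}

\subsection{The exact threshold}

The criterion will be exact as soon as $J_\kappa$ has a single maximizer.

\begin{lemma}\label{lem:unique}
There is $\kappa_0\in(0,\infty]$, depending only on $G$, such that $J_\kappa$ has a unique maximizer $\omega_\kappa$ for all $\kappa\in(0,\kappa_0)$. On this interval, $J(\kappa)$ and $\omega_\kappa$ are continuous, and they tend to $g\tau$ and $0$ as $\kappa\to0$. For a cascade, one can take $\kappa_0=\infty$.
\end{lemma}
\begin{proof}
For $\kappa$ in a compact subset of $(0,\infty)$, the maximizers stay in a compact subset of $(0,\infty)$. Continuity therefore follows from uniqueness.

\textbf{Small $\kappa$.} By \eqref{eq:pos}, $\liminf_{\kappa\to0}J(\kappa)\ge g\tau$, whereas $\limsup_{\kappa\to0}\sup_{\omega\ge\varepsilon}J_\kappa(\omega)<g\tau$ for each $\varepsilon>0$. All maximizers thus tend to zero. Since $R>0$ near zero, it follows that $J(\kappa)\to g\tau$.

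Write $Q/\omega=q(\xi)$ and $R=r(\xi)$ as rational functions of $\xi=\omega^2$. A critical point near zero satisfies $\kappa=-\xi^2q'(\xi)/(r(\xi)-\xi r'(\xi))$. Since $q'(0)=-\frac16\int_0^\infty t^3h(t)dt<0$ and $r(0)=g$, the right-hand side is strictly increasing for small $\xi>0$. This proves uniqueness for small $\kappa$.

\textbf{Cascades.} Let $\theta_0=\arctan(\omega/\kappa)$ and $\theta_i=\arctan(\tau_i\omega)$ for $1\le i\le n$. Put $s_i=\sin\theta_i$ and $c_i=\cos\theta_i$. Then
\[
J_\kappa=-M\cos\Theta,\qquad M=\frac{|G(j\omega)|\sqrt{\kappa^2+\omega^2}}{\omega^2},\qquad \Theta=\sum_{i=0}^n\theta_i .
\]
Let primes now denote derivatives with respect to $\log\omega$, and set
\[
N:=-\frac{M'}{M}=1+c_0^2+\sum_{i=1}^ns_i^2,\qquad L:=\Theta'=\sum_{i=0}^ns_ic_i .
\]
Since $M$ decreases and $\Theta$ increases, every maximizer has $\pi/2<\Theta\le\pi$. On the interval where $\pi/2<\Theta<3\pi/2$, we have $(\log J_\kappa)'=-N-L\tan\Theta$. At a critical point in this interval, $\tan\Theta=-N/L$, and hence
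\[
(\log J_\kappa)''=-N'+NL'/L-L^2-N^2 .
\]
Now $-N'\le2s_0^2c_0^2$, $L'=\sum_is_ic_i\cos2\theta_i\le L$, $L\ge s_0c_0$ and $N(N-1)\ge c_0^2$. Therefore,
\[
(\log J_\kappa)''\le s_0^2c_0^2-c_0^2=-c_0^4<0 .
\]
All critical points in this interval are strict local maxima, so there is only one.
\end{proof}

For $\rho>0$, define
\begin{equation}\label{eq:kbar}
\bar k(\rho):=\sup_{0<\kappa<2\sqrt\rho}\frac{1-\kappa^2/(4\rho)}{J(\kappa)} .
\end{equation}
This function is nondecreasing. By Lemma \ref{lem:unique}, it is at least $1/(g\tau)$ and tends to this value as $\rho\to0$. We can now state the main result.

\begin{theorem}[Exact global threshold]\label{th:main}
Let the system \eqref{eq:P} satisfy Assumption \ref{hyp}, and let $k,\eta>0$. Consider the statements:
\begin{enumerate}[label=(\alph*)]
\item The loop is locally stable for every $\sigma\in\mathcal S_k$.
\item The loop is globally stable for every $\sigma\in\mathcal S_k$.
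\item $k<\bar k(\eta\mu)$.
\end{enumerate}
Then (c) implies (b), and (b) implies (a). If the system is a cascade, or if $4\eta\mu<\kappa_0^2$, the three statements are equivalent and the supremum defining $\bar k(\eta\mu)$ is attained. For a cascade, $\bar k$ is strictly increasing, with
\[
\lim_{\rho\to0}\bar k(\rho)=\frac1{g\tau},\qquad \lim_{\rho\to\infty}\bar k(\rho)=\bar k_\infty .
\]
\end{theorem}
\begin{proof}
Let $\rho=\eta\mu$. By definition, (b) implies (a).

\textbf{Proof that (c) implies (b).} Choose $\kappa$ such that $c:=(1-\kappa^2/(4\rho))/k>J(\kappa)$. For $\sigma\in\mathcal S_k$,
\[
\gamma(z)-c\beta(z)\ge\frac{\kappa^2z}{4\mu}+\frac\mu z\ge\kappa,
\]
and Theorem \ref{th:crit} applies.

\textbf{Proof that (a) implies (c).} Assume that $2\sqrt\rho<\kappa_0$. For $0<\kappa\le2\sqrt\rho$, define
\[
z_\kappa:=\frac{2\mu}{\kappa},\qquad \beta_\kappa:=\frac{\gamma(z_\kappa)-\kappa}{J(\kappa)}=\frac{2\rho/\kappa-\kappa/2}{J(\kappa)} .
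\]
By Lemma \ref{lem:unique}, the function $\beta_\kappa R(\omega_\kappa)-\omega_\kappa^2$ is continuous and tends to $+\infty$ as $\kappa\to0$. It is negative at $\kappa=2\sqrt\rho$, so it vanishes at some $\kappa\in(0,2\sqrt\rho)$. At that value,
\[
\beta_\kappa\frac{Q(\omega_\kappa)}{\omega_\kappa}=\beta_\kappa J(\kappa)+\kappa=\gamma(z_\kappa),
\]
so both equations in \eqref{eq:cross} hold. Consequently, the loop is not locally stable when $z_1^*=z_\kappa$ and $\sigma'(z_1^*)$ equals
\[
k_0:=\frac{\beta_\kappa}{\eta z_\kappa}=\frac{1-\kappa^2/(4\rho)}{J(\kappa)}\le\bar k(\rho).
\]
By Lemma \ref{lem:real}, (a) fails for every $k\ge k_0$. Thus (a) implies (c). Since (c) implies (a), we also obtain $k_0=\bar k(\rho)$.

\textbf{Dependence on $\rho$ for a cascade.} Each quotient in \eqref{eq:kbar} increases strictly with $\rho$, and the supremum is attained. Hence $\bar k$ is strictly increasing. Let $K$ be its limit at infinity. At frequencies where $R=0$, we have $J(\kappa)\ge Q/\omega$, which shows that $K\le\bar k_\infty$.

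Suppose that $K$ is finite. With $\varepsilon=1/(\eta z_\kappa)$, the crossing constructed above reads
\[
\bar k(\rho)R(\omega)=\varepsilon\omega^2,\qquad \bar k(\rho)Q(\omega)/\omega=1+\rho\varepsilon^2 .
\]
By \eqref{eq:pos}, $\omega\le Kg$ and $\rho\varepsilon^2\le Kg\tau$. As $\rho\to\infty$, a subsequence of these frequencies converges to some $\bar\omega$ with $R(\bar\omega)=0$. Then $\bar\omega>0$ and $KQ(\bar\omega)/\bar\omega\ge1$, so $\bar k_\infty\le K$.
\end{proof}

For a cascade, the loop transfer function $\beta G(s)/(s(s+\gamma))$ has decreasing modulus and phase. By the Nyquist criterion, any slope larger than $k_0$ at $z_\kappa$ then produces eigenvalues with positive real part. The threshold thus marks the onset of actual instability.

\subsection{Stability for all coupling parameters}

The first consequence applies to every stable positive linear system.

\begin{corollary}\label{cor:eta}
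If $gk\tau\le1$, the loop is globally stable for all $\eta>0$ and all $\sigma\in\mathcal S_k$. If $gk\tau>1$, it fails to be locally stable for some $\eta>0$ and some $\sigma\in\mathcal S_k$.
\end{corollary}
\begin{proof}
The supremum in \eqref{eq:kbar} is attained for small $\rho$, so $\bar k$ is strictly increasing near zero. Hence $\bar k(\rho)>1/(g\tau)$ for all $\rho>0$, which gives the first claim. If $gk\tau>1$, then $k>\bar k(\rho)$ for small $\rho$, where the equivalence in Theorem \ref{th:main} holds.
\end{proof}

For passive systems, the exact condition is that the Nyquist plot avoid a region bounded by a parabola.

\begin{theorem}\label{th:passive}
Assume in addition that $R(\omega)\ge0$ for all $\omega$, and let $\ell>0$. The following statements are equivalent:
\begin{enumerate}[label=(\alph*)]
\item The loop is locally stable for all $\eta>0$ and all $\sigma\in\mathcal L_\ell$.
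\item The loop is globally stable for all $\eta>0$ and all $\sigma\in\mathcal L_\ell$.
\item $\ell Q(\omega)^2<4\mu R(\omega)$ for all $\omega>0$ such that $Q(\omega)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (c), and take $\kappa=\sqrt{\eta\mu}$ and $c=\kappa/(\eta\ell)$. Since $\gamma\ge2\sqrt{\eta\mu}$ and $\beta\le\eta\ell$, condition \eqref{eq:line} holds. When $Q>0$, we have $\kappa R+c\omega^2\ge2\omega\sqrt{\mu R/\ell}>\omega Q$. When $Q\le0$, the inequality $\kappa R+c\omega^2>\omega Q$ is immediate. Thus $c>J(\kappa)$, and Theorem \ref{th:crit} gives (b), hence (a).

Suppose that (c) fails at $\omega$. The zeros of $R$ are isolated, so we may assume that $R(\omega)>0$. Set $\ell'=4\mu R/Q^2\le\ell$ and $\eta=\omega^2/(\ell'R)$. By Lemma \ref{lem:real}, some $\sigma\in\mathcal L_\ell$ has $z_1^*=\sqrt{\mu/\eta}$ and $z_1^*\sigma'(z_1^*)=\ell'$. Then $\beta=\omega^2/R$ and $\gamma=2\sqrt{\eta\mu}=\omega Q/R$. These values satisfy \eqref{eq:cross}, so (a) fails.
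\end{proof}

\subsection{Example: gene expression}

Let $G(s)=1/(1+s)^2$, as in the numerical example of \cite{Briat}. By the Routh--Hurwitz criterion, \eqref{eq:char} is Hurwitz exactly when $\beta<2\gamma(\gamma+1)^2/(\gamma+2)^2$. Theorem \ref{th:main} turns this local computation into the global threshold
\[
\bar k(\rho)=\min_{v>0}\frac{2\gamma(\gamma+1)^2}{v(\gamma+2)^2},\qquad \gamma=v+\frac\rho v .
\]
It increases from $1/2$ to $\bar k_\infty=2$, with $\bar k(1)\approx1.465$. The strong binding rule can thus overestimate the permissible slope by a factor approaching four.

\section{Nonlinear positive cascades}\label{sec:NL}

We now allow every reaction of the cascade, including the measurement, to be nonlinear.

\subsection{The model}

For $G(s)=g/\prod_{i=1}^n(1+\tau_is)$, let $\mathcal C(G)$ be the class of systems
\begin{equation}\label{eq:NL}
\dot x_1=gu-r_1(x_1),\qquad \dot x_i=f_{i-1}(x_{i-1})-r_i(x_i)\quad(2\le i\le n),\qquad y=f_n(x_n),
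\end{equation}
where $f_i,r_i$ are $C^1$ on $\mathbb R_{\ge0}$, $f_i(0)\ge0$, $r_i(0)=0$, and
\[
0<f_i'\le1/\tau_i\le r_i'\quad\text{on }(0,\infty).
\]
Other upper bounds on the $f_i'$ can be absorbed into $g$ by rescaling the states. The class contains the linear cascade with transfer function $G$.

The proof of the next lemma uses the observation of \cite{Wafi} that a large value of $z_1$ must have been large for a long time.

\begin{lemma}\label{lem:bdd}
For a system in $\mathcal C(G)$ and an admissible actuator, every nonnegative solution is bounded, and $\liminf_{t\to\infty}z_1(t)>0$.
\end{lemma}
\begin{proof}
The system \eqref{eq:NL} is cooperative. Under a constant input it converges to a steady state whose output increases strictly with the input. By comparison with the solution from the zero state, there is $T$ such that $y(t)\ge\mu$ whenever $z_1\ge2z_1^*$ on $[t-T,t]$. Since $\dot z_1\le\mu$ and $w=z_1-z_2\le z_1$, this applies whenever $t\ge T$ and $w(t)\ge2z_1^*+\mu T$. At such times $\dot w\le0$, so $w$ has an upper bound $\bar w$. From $\dot z_1\le\mu-\eta z_1(z_1-\bar w)$, we get a bound $z_1\le\bar z$. Hence $x$ is bounded, and $y\le\bar y$ for some $\bar y$.

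By comparison with the solution from an upper bound of $x$, there is $T'$ such that $y(t)\le\mu$ whenever $z_1\le z_1^*/2$ on $[t-T',t]$. Choose $M$ with $\bar ze^{-\eta M}+\mu/(\eta M)\le z_1^*/2$. Suppose that $t\ge T'+1$ and $w(t)\le-M-\bar y(T'+1)$. Since $z_2\ge-w$ and $\dot z_2\le\bar y$, we have $z_2\ge M$ on $[t-T'-1,t]$. Then $z_1\le z_1^*/2$ on $[t-T',t]$, and so $\dot w(t)\ge0$. Thus $w$ is bounded below and $z_2$ is bounded. The last claim follows from the first equation of \eqref{eq:K}.
\end{proof}

\subsection{Main result}

We use the following form of the convergence theorem of Smith \cite{Smith} and Li and Muldowney \cite{LM}. Consider a $C^1$ vector field on $\mathbb R^N$ with Jacobian matrix $H$. If some fixed logarithmic norm of the second additive compound $H^{[2]}$ is bounded above by a negative constant, then every bounded forward solution converges to an equilibrium point. The comparison of compound matrices in part (b) below follows Wang, De Leenheer and Sontag \cite{WDS}. It becomes exact for the antithetic controller in the coordinates of Proposition \ref{prop:coord}.

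\begin{theorem}\label{th:NL}
Let $G$ be a cascade and let $\mu,k,\ell>0$.
\begin{enumerate}[label=(\alph*)]
\item The loop is globally stable for all systems in $\mathcal C(G)$, all $\sigma\in\mathcal S_k$ and all $\eta>0$ if and only if $gk\tau\le1$.
\item For a given $\eta>0$, the loop is globally stable for all systems in $\mathcal C(G)$ and all $\sigma\in\mathcal L_\ell$ if and only if the polynomial
\begin{equation}\label{eq:poly}
s\left(s+2\sqrt{\eta\mu}\right)\prod_{i=1}^n(1+\tau_is)+g\eta\ell
\end{equation}
is Hurwitz.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity follows from the linear cascade. For (a), use Corollary \ref{cor:eta}. For (b), use Lemma \ref{lem:real} with $z_1^*=\sqrt{\mu/\eta}$ and $z_1^*\sigma'(z_1^*)=\ell$, which makes \eqref{eq:char} a multiple of \eqref{eq:poly}.

For sufficiency, use the coordinates $(\lambda,x_1,\dots,x_n,-w)$, indexed from $0$ to $n+1$. Fix a solution. It is bounded in these coordinates by Lemma \ref{lem:bdd}. Replace $\psi$ and $\varphi$ by their $C^1$ affine continuations outside a compact interval which contains the values of $\lambda$ and its equilibrium value. Continue $f_i$ and $r_i$ in the same way to negative arguments. We obtain a $C^1$ vector field on $\mathbb R^{n+2}$, unchanged on the closure of the solution, whose Jacobian matrix satisfies
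\[
He_0=-\gamma e_0+g\beta e_1,\qquad He_i=-r_i'e_i+f_i'e_{i+1}\quad(1\le i\le n),\qquad He_{n+1}=-e_0 .
\]
Here $(\beta,\gamma)=(\beta(z),\gamma(z))$ with $z$ in a compact subset of $(0,\infty)$.

The compound acts on the basis $e_i\wedge e_l$, $i<l$, by $H^{[2]}(e_i\wedge e_l)=He_i\wedge e_l+e_i\wedge He_l$. Since $e_i\wedge(-e_0)=e_0\wedge e_i$, it is a Metzler matrix. Its entries are nondecreasing functions of $\beta$, $f_i'$, $-\gamma$ and $-r_i'$. We construct a constant positive vector $p$ such that all entries of $p^TH^{[2]}$ are uniformly negative.

\textbf{Case (a).} Let $T_i=\tau_i+\dots+\tau_n$ and $T_{n+1}=0$. For $\varepsilon>0$, set
\[
p_{0l}=1,\qquad p_{il}=(1+\varepsilon)T_i-T_l\quad(1\le i<l\le n+1),
\]
with the convention $p_{ll}=0$. By monotonicity, we may replace $f_i'$ and $r_i'$ by $1/\tau_i$. Consider the entry $(i,l)$ of $p^TH^{[2]}$ with $i\ge1$. The term $He_i\wedge e_l$ contributes $(p_{i+1,l}-p_{il})/\tau_i\le-(1+\varepsilon)$. The term $e_i\wedge He_l$ contributes $(p_{i,l+1}-p_{il})/\tau_l=1$ if $l\le n$, and $p_{0i}=1$ if $l=n+1$. This entry is thus at most $-\varepsilon$. The entry $(0,l)$ is at most
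\[
-\gamma+g\beta p_{1l}\le-\gamma+(1+\varepsilon)g\tau\beta\le-\mu/z+\varepsilon\eta z,
\]
which is uniformly negative for small $\varepsilon$.

\textbf{Case (b).} Let $\bar H$ be the matrix obtained with $\gamma=2\sqrt{\eta\mu}$, $\beta=\eta\ell$ and $f_i'=r_i'=1/\tau_i$. Then $H^{[2]}\le\bar H^{[2]}$ entrywise. The characteristic polynomial of $\bar H$ is a multiple of \eqref{eq:poly}, and the eigenvalues of $\bar H^{[2]}$ are the pairwise sums of those of $\bar H$. Hence $\bar H^{[2]}$ is Metzler and Hurwitz, and some $p>0$ satisfies $p^T\bar H^{[2]}<0$.

In both cases, the logarithmic norm of $H^{[2]}$ for the $1$-norm with weights $p$ is uniformly negative. The solution therefore converges to the equilibrium point. At that point $H^{[2]}$ is Hurwitz, so $H$ has at most one eigenvalue in the closed right half-plane, and such an eigenvalue must be real. But the characteristic polynomial $s(s+\gamma)\prod_i(s+r_i')+g\beta\prod_if_i'$ is positive for $s\ge0$. Hence $H$ is Hurwitz.
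\end{proof}

The polynomial \eqref{eq:poly} is Hurwitz for all small $\eta$. Indeed, $n$ of its roots tend to the numbers $-1/\tau_i$, and the other two, divided by $\sqrt\eta$, tend to the roots of $s^2+2\sqrt\mu\,s+g\ell$. One sufficiently weak coupling therefore globally stabilizes every system in $\mathcal C(G)$, for all admissible Hill actuators of given amplitude and exponent, whatever their thresholds.

\section{Discussion}\label{sec:disc}

The effect of the coupling parameter depends on what is known about the actuator. If the actuator is linear and the system has no zeros, a design made at strong binding remains locally stable at every coupling. If only a bound on the slope is known, strong binding is the best case for linear cascades, and the loss at finite coupling is given exactly by \eqref{eq:kbar}. If the threshold of a Hill actuator is unknown, a cascade is globally stabilized by weak binding.

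The global conditions are necessary for the stated classes of actuators and systems. For one particular actuator they are only sufficient. In particular, we do not decide whether a linear cascade with a linear actuator is globally stable when $\bar k(\eta\mu)\le k<\bar k_\infty$. Nor do we prove that the threshold $\bar k(\eta\mu)$ remains valid for the whole class $\mathcal C(G)$, or that it is exact for general positive systems when $4\eta\mu\ge\kappa_0^2$.

\end{document}
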